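# Maximal Leakage over Cascades and Euclid's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leakage exponent of a channel is the exponential of its maximal leakage. We ask how large it can be for a cascade of $n$ channels on arbitrary finite alphabets, each with leakage exponent at most $\lambda$. The answer depends on the parity of $n$ and on the continued fraction of $\lambda$. For large odd $n$, it is exactly $\lfloor\lambda\rfloor+\{\lambda\}^n$. For large even $n$, it is the sum of the $n$th powers of the sides of the squares into which Euclid's algorithm cuts a $\lambda\times1$ rectangle. The even formula is exact when $\lambda$ has bounded partial quotients, in particular when $\lambda$ is rational, and holds up to a superexponentially small error for every $\lambda$. We also show that the parity effect disappears for channels whose leakage exponent has a coupling characterization.

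## I. Introduction

A system that handles a secret is often certified one component at a time, and one wants the best guarantee for the whole system that follows from these certificates. We study this problem for maximal leakage [2]. If $X$ has full support and $Y$ is its output through a channel $W$, then $\mathcal L(X\to Y)=\log\tau_{\max}(W)$, where

$$\tau_{\max}(W)\triangleq\sum_y\max_xW(x,y)$$

is the *leakage exponent*.

Makur and Singh [1] bound the leakage exponent over a Bayesian network using the exponents of its nodes. Their bounds control the growth of leakage when one more node is revealed, and they assume that certain couplings exist. We consider the loss of leakage when intermediate nodes stay hidden, with no assumption on the channels. For $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)\in[1,\infty)^n$, define

$$\Lambda(\boldsymbol\lambda)\triangleq\sup\{\tau_{\max}(W_1\cdots W_n):\ \tau_{\max}(W_i)\le\lambda_i\text{ for all }i\},$$

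where the supremum ranges over all finite alphabets. Write $\Lambda_n(\lambda)$ when every $\lambda_i$ equals $\lambda$.

To describe the answer, run Euclid's algorithm on $r_{-1}=\lambda$ and $r_0=1$:

$$a_j=\lfloor r_{j-1}/r_j\rfloor,\qquad r_{j+1}=r_{j-1}-a_jr_j .$$

If a remainder vanishes, all later terms are set to zero. The $a_j$ are the partial quotients of $\lambda$. The algorithm cuts a $\lambda\times1$ rectangle into $a_j$ squares of side $r_j$ for each $j\ge0$. Let

$$E_n(\lambda)\triangleq\sum_{j\ge0}a_jr_j^n .$$

*Main Contributions.* Let $\{\lambda\}$ denote the fractional part of $\lambda$. We prove that, for all sufficiently large $n$,

$$\Lambda_n(\lambda)=\begin{cases}\lfloor\lambda\rfloor+\{\lambda\}^n,& n\text{ odd},\\ E_n(\lambda),& n\text{ even}.\end{cases}\tag{1}$$

The odd case holds for every $\lambda$ (Theorem 3). The even case holds whenever the $a_j$ are bounded, and for every other $\lambda$ its error is $o(c^n)$ for all $c>0$ (Theorem 4). For channels that satisfy the coupling hypothesis of [1], the sharp bound is $\lfloor\lambda\rfloor+\{\lambda\}^n$ at every length (Theorem 5).

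### A. Related Literature

The data processing inequality gives $\Lambda_n(\lambda)\le\lambda$ [2], [4]. Diaz, Sankar and Kairouz [5] showed that the Dobrushin coefficient is at most $\tau_{\max}-1$. This settles cascades with a binary secret, but it gives no decay when $\lambda\ge2$. Strong data processing inequalities over networks [7] likewise need contraction coefficients below one. Niesen, Fragouli and Tuninetti [6] showed that the capacity of a long cascade of one fixed channel tends to the rate of a zero-error code. The limit $\lfloor\lambda\rfloor$ in (1) is a counterpart that is uniform over channels and alphabets.

The odd formula resembles the Gan–Loh–Sudakov bound on triangles in graphs of bounded degree, proved by Chase [8]. Our even construction alternates direct sums and complements, operations familiar for binary matrices with constant line sums (cf. [9]). Our upper bound starts from the trace characterization in [3] and the higher-order Cheeger inequality [10]. Miclo [11] earlier used that inequality to study spectra of hyperbounded Markov operators.

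## II. Background and Preliminaries

Channels are row stochastic matrices, measures are row vectors, and $\mathbf 1$ is the all-ones column. Operations such as $k+\boldsymbol\theta$ and $1/\boldsymbol\theta$ act coordinatewise. We use two known results.

**Proposition 1** (Trace Characterization [3, Theorem 3]). *For every channel $W$, we have $\tau_{\max}(W)=\max_Q\operatorname{Tr}(QW)$, where $Q$ ranges over channels from the output alphabet of $W$ to its input alphabet.*

**Proposition 2** (Higher-Order Cheeger Inequality [10, Theorem 1.1]). *Let $\nu_k$ be the $k$th smallest eigenvalue of the normalized Laplacian of a finite weighted graph. There are $k$ disjoint nonempty vertex sets, each with conductance $O(k^2\sqrt{\nu_k})$. The conductance of a set is the weight of the edges leaving it divided by the sum of its weighted degrees.*

*Loops and Envelopes.* A *loop* is a family of channels $W_i$ from $\Omega_{i-1}$ to $\Omega_i$, indexed modulo $n$. Its *trace* is $T=\operatorname{Tr}(W_1\cdots W_n)$. An *envelope* of $W_i$ is a measure $\mu_i$ that dominates every row of $W_i$. An envelope of mass $\lambda_i$ exists if and only if $\tau_{\max}(W_i)\le\lambda_i$. Since an envelope of $W_1$ is also an envelope of $QW_1$, Proposition 1 gives

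$$\Lambda(\boldsymbol\lambda)=\sup\{T:\text{ loops with envelope masses }\lambda_1,\dots,\lambda_n\}.\tag{2}$$

It suffices to consider *positive* loops, in which all entries are positive. Indeed, we can delete symbols of envelope zero and mix each row with a small amount of $\mu_i/\lambda_i$.

A loop defines a block cyclic transition matrix $P$ on the disjoint union $\Omega$ of its *layers* $\Omega_i$. The envelopes form one measure $\mu$ on $\Omega$. For a positive loop, $P$ has a stationary distribution $\pi>0$.

**Lemma 1** (Spectral Bound). *Let $k\ge1$ be an integer and $0\le\theta<1$. If a positive loop has envelope masses at most $k+\theta$, then the eigenvalues $z_j$ of $W_1\cdots W_n$ satisfy $\sum_j|z_j|^{2/n}\le k+\theta$. Consequently, $\Lambda_n(k+\theta)\le k+\theta^{n/2}$ for all $n\ge2$.*

*Proof.* The nonzero eigenvalues of $P$ are the $n$th roots of the nonzero $z_j$. Schur's inequality [12] in $L^2(\pi)$ gives

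$$n\sum_j|z_j|^{2/n}\le\sum_{x,y}\frac{\pi(x)P(x,y)^2}{\pi(y)}\le\sum_y\mu(y)\le n(k+\theta).$$

By convexity, numbers $t_j\in[0,1]$ satisfy

$$\sum_jt_j\le k+\theta\quad\Longrightarrow\quad\sum_jt_j^p\le k+\theta^p\qquad(p\ge1).\tag{3}$$

Take $t_j=|z_j|^{2/n}$ and $p=n/2$, and apply (2). ∎

## III. Two Reductions for Maximal Leakage

Euclid's algorithm alternates between taking a reciprocal and removing an integer part. In this section, we give a counterpart of each step for cascades.

**Theorem 1** (Complementation). *Let $\theta_1,\dots,\theta_n>0$ and $\Theta=\prod_i\theta_i$. If $n$ is odd, then $\Lambda(1+\boldsymbol\theta)\le1+\Theta$. If $n$ is even, then*

$$\Lambda(1+\boldsymbol\theta)-1=\Theta\,\big(\Lambda(1+1/\boldsymbol\theta)-1\big).\tag{4}$$

*Proof.* For any loop and any measures $e_i$ on $\Omega_i$, we have the rank-one deflation identity

$$\operatorname{Tr}\prod_i(W_i-\mathbf 1e_i)=T-1+\prod_i(1-e_i\mathbf 1).\tag{5}$$

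Indeed, $W_i$ and $W_i-\mathbf 1e_i$ induce the same map on functions modulo constants, and they multiply constants by $1$ and $1-e_i\mathbf 1$, respectively.

If $\mu_i$ has mass $1+\theta_i$, define the *complement*

$$W_i^\dagger\triangleq(\mathbf 1\mu_i-W_i)/\theta_i .$$

This is a channel with envelope $\mu_i/\theta_i$ of mass $1+1/\theta_i$, and its own complement is $W_i$. Let $T^\dagger$ be the trace of the complementary loop. Taking $e_i=\mu_i$ in (5) yields

$$T-1=(-1)^n\,\Theta\,(T^\dagger-1).$$

Both claims now follow from (2), using $T^\dagger\ge0$ when $n$ is odd. ∎

Complements also give two mixing properties for channels with envelope masses $1+\theta_i$. The first is the bound of [5].

- **(M1)** If $\sigma\mathbf 1=0$, then $\|\sigma W_i\|_1\le\theta_i\|\sigma\|_1$, because $\sigma W_i=-\theta_i\sigma W_i^\dagger$.
- **(M2)** All rows of $W_1W_2$ dominate a common nonnegative measure of mass at least $1-\theta_1\theta_2$. Indeed, $W_1W_2=\mathbf 1e+\theta_1\theta_2W_1^\dagger W_2^\dagger$ with $e=\mu_1W_2-\theta_1\mu_2$, and we take the positive part of $e$.

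Adjoining a noiseless symbol to every channel shows that

$$\Lambda(1+\boldsymbol\lambda)\ge1+\Lambda(\boldsymbol\lambda).\tag{6}$$

The next theorem is a converse, and it is our main tool.

**Theorem 2** (Removing the Integer Part). *Fix an integer $k\ge1$ and $0<\eta<1/2$. The following holds for all $n\ge n_0(k,\eta)$. Let $\boldsymbol\theta\in[\eta,1-\eta]^n$ and $\Theta=\prod_i\theta_i$. Suppose that, on the $\ell^1$-ball of radius $1/n$ about $\boldsymbol\theta$, a function $\Psi$ satisfies:*

1. *$\Lambda(1+\boldsymbol x)\le1+\Psi(\boldsymbol x)$ at every point $\boldsymbol x$;*
2. *all slopes (difference quotients) of $\Psi$ in coordinate directions lie in $[\Theta/n,\ n\Theta]$.*

*Then $\Lambda(k+\boldsymbol\theta)\le k+\Psi(\boldsymbol\theta)$.*

The proof is in the Appendix. A loop with trace above $k$ has $k$ nearly closed classes. We show that leakage between the classes lowers the trace, and that the spare envelope mass is best given to a single class.

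## IV. Worst-Case Leakage over Cascades

We now combine the two reductions, beginning with odd lengths.

**Theorem 3** (Odd Cascades). *Fix an integer $k\ge1$ and $0<\eta<1/2$. For all sufficiently large odd $n$ and all $\boldsymbol\theta\in[\eta,1-\eta]^n$,*

$$\Lambda(k+\boldsymbol\theta)=k+\prod_i\theta_i .$$

*For $k=1$, this holds for every odd $n$.*

*Proof.* For the lower bound, adjoin $k-1$ noiseless symbols to binary symmetric channels with crossover probabilities $(1-\theta_i)/2$. For the upper bound, apply Theorems 1 and 2 with $\Psi(\boldsymbol x)=\prod_ix_i$. On the relevant ball, its slopes are within constant factors of $\Theta$. ∎

For integer $\lambda$, identity channels and data processing give $\Lambda_n(\lambda)=\lambda$. This completes the odd case of (1).

**Theorem 4** (Even Cascades). *For every $\lambda\ge1$ and every even $n$, we have $\Lambda_n(\lambda)\ge E_n(\lambda)$. For every $K\ge1$, there is $n_0(K)$ such that, for all even $n\ge n_0(K)$ and all $J\ge0$,*

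$$a_0,\dots,a_{J+1}\le K\quad\Longrightarrow\quad\Lambda_n(\lambda)\le E_n(\lambda)+r_J^n .\tag{7}$$

*In particular, $\Lambda_n(\lambda)=E_n(\lambda)$ for these $n$ if all partial quotients are at most $K$. For arbitrary $\lambda$ and every $c>0$, we have $\Lambda_n(\lambda)=E_n(\lambda)+o(c^n)$ along even $n$.*

*Proof.* Put $\phi(\boldsymbol x)=\Lambda(1+\boldsymbol x)-1\ge0$, and identify a scalar with a constant vector. For noninteger $x>0$,

$$E_n(x)=\lfloor x\rfloor+\{x\}^nE_n(1/\{x\}),\qquad \phi(x)\ge\lfloor x\rfloor+\{x\}^n\phi(1/\{x\}),$$

where the inequality follows from (4) and (6). Iterating proves the lower bound.

For the upper bound, set $\eta=1/(K+2)$. All constants below depend only on $K$. Say that $x\ge\eta$ has *defect* $\xi\in[0,1]$ if there is $b\in[0,1/n]$ such that

$$\phi(x+\boldsymbol v)\le E_n(x)+\xi+b\sum_iv_i+\|\boldsymbol v\|_1^2\qquad\text{whenever }\|\boldsymbol v\|_1\le\eta/2 .\tag{8}$$

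Data processing gives $\phi(x+\boldsymbol v)\le x+\frac1n\sum_iv_i$. Hence every $x\ge1$ has defect $1$, and every positive integer has defect $0$.

*Claim.* Let $n\ge n_0(K)$, $x\le K+1$ and $\theta=\{x\}\in[\eta,1-\eta]$. If $y=1/\theta$ has defect $\xi$, then $x$ has defect $\theta^n\xi$.

To prove the claim, let $\delta\le\eta/2$ be a small positive constant. For $\|\boldsymbol v\|_1\le\delta$,

$$\frac1{\theta+v_i}=y-y^2v_i+O(v_i^2),\qquad\prod_i(\theta+v_i)=\theta^n\Big(1+y\sum_iv_i+O(\|\boldsymbol v\|_1^2)\Big).$$

Thus (4), together with (8) at $y$, gives a constant $B$ such that

$$\phi(\theta+\boldsymbol v)\le\Psi(\theta+\boldsymbol v)\triangleq\theta^n\Big(E_n(y)+\xi+\beta\sum_iv_i+B\|\boldsymbol v\|_1^2\Big),$$

where $\beta=y(E_n(y)+\xi)-by^2$. Since $1\le E_n(y)\le y\le1/\eta$, we have $1/2\le\beta=O(1)$ for large $n$.

Decrease $\delta$ so that $2B\delta\le1/4$. The slopes of $\Psi$ then lie between $\theta^n/4$ and $O(\theta^n)$. For $\|\boldsymbol v\|_1\le\delta/2$, Theorem 2 therefore applies at the point $\theta+\boldsymbol v$, with parameters $\lfloor x\rfloor+1$ and $\eta/2$. It gives

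$$\phi(x+\boldsymbol v)\le\lfloor x\rfloor+\Psi(\theta+\boldsymbol v).$$

For large $n$, this implies (8) with defect $\theta^n\xi$ and linear coefficient $\theta^n\beta\le1/n$.

For $\delta/2\le\|\boldsymbol v\|_1\le\eta/2$ and large $n$, Lemma 1 gives

$$\phi(x+\boldsymbol v)\le\lfloor x\rfloor+(1-\eta/2)^{n/2}\le E_n(x)-\tfrac1n\|\boldsymbol v\|_1+\|\boldsymbol v\|_1^2 .$$

This implies the same instance of (8) and proves the claim.

The cases $J=0$ and $\lambda\in\mathbb N$ of (7) follow from data processing. Otherwise, let $x_0=\lambda-1$ and $x_{j+1}=1/\{x_j\}$, stopping at $x_J$ or at an earlier integer. Before stopping, $\{x_j\}=r_{j+1}/r_j$ lies in $[\eta,1-\eta]$, because $a_{j+1},a_{j+2}\le K$.

Apply the claim backwards along this sequence. If it stopped at an integer, then $x_0$ has defect $0$. Otherwise, $x_0$ has defect $\prod_{j<J}\{x_j\}^n=r_J^n$. Taking $\boldsymbol v=0$ proves (7). The last two assertions follow because $r_J\to0$. ∎

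These bounds extend to layered Bayesian networks.

**Corollary 1** (Layered Networks). *Suppose a Bayesian network has layers $V_0=\{X\},V_1,\dots,V_n$, and the parents of each node in $V_i$ lie in $V_{i-1}\cup V_i$. If $\prod_{U\in V_i}\tau_{\max}(P_{U|\mathrm{pa}(U)})\le\lambda$ for all $i\ge1$, then $\tau_{\max}(P_{V_n|X})\le\Lambda_n(\lambda)$. This is the best bound for this class of networks.*

*Proof.* The layers form a Markov chain. The product of the envelopes of the nodes in $V_i$ is an envelope of $P_{V_i|V_{i-1}}$. Networks with one node per layer show sharpness. ∎

### A. Examples

*Example 1.* Comparing areas gives $E_2(\lambda)=\lambda$, so $\Lambda_2(\lambda)=\lambda$. Thus two channels with leakage exponent $1.01$ can lose nothing in cascade. By Theorem 1, three such channels have a combined exponent of at most $1.000001$.

*Example 2.* Start from the ternary identity channel, take its complement, adjoin a noiseless symbol, and take the complement again. The result is

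$$W=\frac13\begin{pmatrix}0&1&1&1\\2&1&0&0\\2&0&1&0\\2&0&0&1\end{pmatrix}.$$

It has leakage exponent $5/3$ and eigenvalues $1,-2/3,1/3,1/3$. For large even $n$, its $n$th power attains

$$\Lambda_n(5/3)=1+(2/3)^n+2(1/3)^n .$$

For large odd $n$, the value of $\Lambda_n(5/3)$ is $1+(2/3)^n$.

*Example 3.* For the golden ratio $\varphi$ and large $n$, the value of $\Lambda_n(\varphi)$ is $1+\varphi^{-n}$ when $n$ is odd and $1/(1-\varphi^{-n})$ when $n$ is even.

## V. Cascades with Minimal Couplings

A coupling of the rows of $W$ is a random map $F$ with $F(x)\sim W(x,\cdot)$ for every $x$. The expected size of its image is at least $\tau_{\max}(W)$. Call $W$ *tightly coupled* if some coupling attains equality. This is the property used in [1]. It holds whenever the second largest entries of the columns sum to at most one [3, Theorem 4].

**Theorem 5** (Tightly Coupled Cascades). *Let $k\ge1$ be an integer and $0\le\theta<1$. For every $n$, the largest leakage exponent of a cascade of $n$ tightly coupled channels with exponents at most $k+\theta$ is $k+\theta^n$.*

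*Proof.* Take independent couplings attaining equality, with image sizes $R_i$. Their composition couples the rows of the cascade, and its image has size at most $\min_iR_i$. By the AM–GM inequality and (3),

$$\tau_{\max}(W_1\cdots W_n)\le\sum_{l\ge1}\prod_i\mathbb P(R_i\ge l)\le\frac1n\sum_i\sum_{l\ge1}\mathbb P(R_i\ge l)^n\le k+\theta^n .$$

The channels in the proof of Theorem 3 attain this value. Their second largest column entries sum to $1-\theta$, so they are tightly coupled. ∎

For $0<\theta<1$, we have $E_n(k+\theta)>k+\theta^n$. Hence, at every even length, the worst case requires channels that have no tight coupling.

## VI. Conclusion and Future Directions

We determined the worst-case maximal leakage of long cascades and showed that the failure of the coupling characterization is responsible for its dependence on parity. Our threshold on $n$ depends on $\lambda$, and we have not made it explicit. Whether (1) holds for every $n$ and every $\lambda$ remains open, as does the corresponding problem for networks that are not layered.

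## Appendix: Proof of Theorem 2

The case $k=1$ is the hypothesis, so let $k\ge2$. Constants depend only on $k$ and $\eta$, and $n$ is large. A quantity is *negligible* if it is uniformly $o(n^{-a})$ for every $a$. We write $\varepsilon$ for a negligible quantity that may change from line to line. Set

$$m=\lceil\sqrt n\rceil,\qquad\ell=n-3m,\qquad s=n^{-3},\qquad\kappa=n^{-4},\qquad\vartheta=1-\eta/2 .$$

Note that $\vartheta^m$ and $\Theta$ are negligible.

Fix a positive loop with envelope masses $k+\theta_i$ and trace $T$. We must show that $T\le k+\Psi(\boldsymbol\theta)$. Since $\Psi\ge0$, we may assume $T>k$.

Let $(X_t)$ be the Markov chain with matrix $P$. For $B\subseteq\Omega$, write $B_i=B\cap\Omega_i$. A single step lands in $B_i$ with probability at most $\mu(B_i)$. The trace $T$ is the total weight of closed paths with one symbol in each layer. Let $T(B)$ be the weight of those contained in $B$.

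### Step 1: Nearly closed classes

Order the eigenvalues $z_j$ by decreasing modulus. Lemma 1 gives $|z_{k+1}|^{2/n}\le1-\eta/(k+1)$, and hence

$$\sum_{j>k}|z_j|\le(k+1)\Big(1-\frac{\eta}{k+1}\Big)^{n/2-1}\le\varepsilon .$$

Since $T>k$ and $|z_j|\le1$, each of $z_1,\dots,z_k$ is within $\varepsilon$ of $1$. So are their principal $n$th roots $\zeta_1,\dots,\zeta_k$, which are eigenvalues of $P$.

Schur triangularization gives orthonormal $f_1,\dots,f_k\in L^2(\pi)$ with $\langle Pf_j,f_j\rangle=\zeta_j$. By Ky Fan's principle [12], the $k$ smallest eigenvalues of $I-(P+P^*)/2$ have negligible sum.

Apply Proposition 2 with edge weights $(\pi(x)P(x,y)+\pi(y)P(y,x))/2$. Stationary flows into and out of a set are equal. We therefore obtain disjoint nonempty sets $S^1,\dots,S^k$ with

$$\mathbb P_\pi(X_1\notin S^j\mid X_0\in S^j)\le\varepsilon .$$

By a union bound, there is a point from which the chain stays in $S^j$ during $[0,3n]$ with probability at least $1-\varepsilon_0$, where $\varepsilon_0>0$ is negligible. Its laws at times $1,\dots,n$ give a distribution $p_i^j\le\mu_i$ on each layer. From $p_i^j$, the chain stays in $S^j$ during $[0,2n]$ with probability at least $1-\varepsilon_0$. Define

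$$D^j=\{x:\mathbb P_x(X_0,\dots,X_{2n}\in S^j)\ge1-\sqrt{\varepsilon_0}\},\qquad G^j=\{x:\mathbb P_x(X_m\in S^j)\ge1-s\}.$$

The sets $G^j$ are disjoint, and $D^j\subseteq G^j$. Put $G^{-j}=\bigcup_{j'\ne j}G^{j'}$.

Markov's inequality gives $\mu(D_i^j)\ge p_i^j(D^j)\ge1-\sqrt{\varepsilon_0}$. So the complement of $\bigcup_jD^j$ has mass at most $\vartheta$ in each layer. From any start, with probability $1-\varepsilon$, the chain therefore visits some $D^{j'}$ by time $m$ and lies in $S^{j'}$ throughout $[m,2n]$. This has two consequences.

- **(G1)** From $x\in G^j$, the chain visits $G^{-j}$ by time $n$ with probability at most $2s$. From $p_i^j$, this probability is negligible.
- **(G2)** From $x\notin G^j$, the chain visits $G^{-j}$ by time $m$ with probability at least $s/2$.

For (G1), the chain is outside $S^j$ at some time in $[m,2n]$ with probability at most $s+\varepsilon$ from $x$, and at most $\varepsilon_0$ from $p_i^j$. But $m$ steps after its first visit to $G^{-j}$, it is outside $S^j$ with conditional probability at least $1-s$. For (G2), the index $j'$ above differs from $j$ with probability at least $s-\varepsilon$.

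### Step 2: Cores

Let $g^j(x)$ be the probability that the chain from $x$ visits $G^{-j}$ during $[0,n-2m]$.

We may split a symbol into two copies by duplicating its row and dividing its column and its envelope in the same proportion. This changes none of the quantities above. After splitting, choose $\tilde A_i^j\subseteq\Omega_i$ of mass exactly $1$ on which $g^j$ takes its smallest values. Define

$$L=\max_{i,j}\int_{\tilde A_i^j}g^j\,d\mu,$$

and let $(i^*,j^*)$ attain the maximum.

The restriction of $\mu$ to $\tilde A_i^j$ minimizes the mean of $g^j$ among distributions dominated by $\mu_i$. Comparison with $p_i^j$ shows that $L$ is negligible. Comparison with the rows of $P$ gives

$$(Pg^{j^*})(x)\ge L\qquad\text{for all }x\in\Omega_{i^*-1}.\tag{9}$$

Define the disjoint *cores* $A^j=\tilde A^j\cap G^j$. Let $C=\Omega\setminus\bigcup_jA^j$ and $c_i=\mu(C_i)$. By (G2), $\mu(\tilde A_i^j\setminus G^j)\le2L/s$, so

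$$\theta_i\le c_i\le\theta_i+2kL/s\le\vartheta .\tag{10}$$

Now scale $\mu$ up on each $A_i^j$ to have mass exactly $1$ there, and call this restriction $\alpha_i^j$. The channels are unchanged, and $\mu$ is still an envelope. The scaling factors are at most $2$. Using (G2) and the strong Markov property for the second inequality, we get

$$\int g^j\,d\alpha_i^j\le2L,\qquad\mathbb P_{\alpha_i^j}(X_t\notin G^j\text{ for some }t\le\ell)\le4L/s .\tag{11}$$

### Step 3: Leakage between cores lowers the trace

For each $j$, form a *completed loop* $\hat W^j$ on $A^j\cup C$ by redirecting into $A^j$ all probability sent to other cores. This can be done within the envelope because $\mu(A_i^j)=1$. The completed loop has envelope masses $1+c_i$. Its chain can be coupled to agree with the original chain until the latter enters another core.

Let $\hat T^j$ be its trace. Put $T^j=T(A^j\cup C)$ and $\omega=(1-\vartheta^2)/2$. We claim that

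$$T^j\le\hat T^j-\omega L\,\mathbb 1\{j=j^*\}.\tag{12}$$

For $j\ne j^*$, this follows from entrywise domination, so let $j=j^*$. By (9), from any point of layer $i^*-1$, the chain visits $G^{-j}$ during $[1,n-2m+1]$ with probability at least $L$. By (10) and (G1), it then enters a core other than $A^j$ within $m$ further steps with probability at least $1-\vartheta^m-2s\ge1/2$.

Let $\hat M$ and $M$ be the products of the first $n-2$ matrices from layer $i^*-1$, in the completed loop and in the original loop restricted to $A^j\cup C$, respectively. We have shown that the nonnegative matrix $\hat M-M$ has row sums at least $L/2$.

Let $\hat Q$ be the product of the last two completed matrices. By (M2), $\hat Q\ge\mathbf 1e$ for a measure $e\ge0$ of mass at least $1-\vartheta^2$. Therefore

$$\hat T^j-T^j\ge\operatorname{Tr}\big((\hat M-M)\hat Q\big)\ge e(\hat M-M)\mathbf 1\ge\omega L .$$

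### Step 4: Paths through two cores

A closed path that meets two cores passes through some $x\in A_i^j$ and $y\in A_{i+t}^{j'}$, with $j\ne j'$ and $1\le t\le n/2$. Fix these indices, and set $q=\alpha_{i-m-1}^{j'}P^{m+1}$.

The laws $P^{n-t-1}(y,\cdot)$ and $\alpha_{i-m-1}^{j'}P^m$ are within total variation distance $4s+\vartheta^m\le5s$. Indeed, by (G1), each is within $2s$ of the corresponding law under $\hat W^{j'}$, and (M1) applies to the last $m$ steps of that loop. One further step gives

$$P^{n-t}(y,x)\le q(x)+5s\,\mu(x).$$

We have $g^j\le2s$ on $A^j$ by (G1), and $q(A^j)\le2L$ by (11). Hence

$$\sum_{x\in A_i^j}\ \sum_{y\in A^{j'}_{i+t}}P^t(x,y)P^{n-t}(y,x)\le\sum_{x\in A_i^j}g^j(x)\big(q(x)+5s\,\mu(x)\big)\le14sL .$$

Summing over the $O(n^2)$ choices of indices bounds the weight of all such paths by $O(L/n)$. Every other closed path meets at most one core, so

$$T\le T^1+\sum_{j\ge2}\big(T^j-T(C)\big)+O(L/n).\tag{13}$$

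This holds for any labeling of the cores.

### Step 5: All cores but one contribute at most about 1

Let $\gamma_i^j=\mu(G_i^j\cap C)$, so that $\sum_j\gamma_i^j\le c_i$. Label the cores so that $j=1$ maximizes $\sum_i\gamma_i^j/c_i$. For $j\ge2$, this sum is at most $n/2$. By AM–GM and (10), every set $I$ of $\ell-1$ layers satisfies

$$\prod_{i\in I}\gamma_i^j\le\Big(\frac n{2(\ell-1)}\Big)^{\ell-1}\prod_{i\in I}c_i\le2^{-n}e^{O(\sqrt n)}\,\Theta\le\varepsilon\Theta\qquad(j\ge2).\tag{14}$$

Define

$$u=\max_{i,\ j\ge2}\ (\alpha_{i-1}^jP)(C).$$

We claim that

$$\hat T^j-T(C)\le1+\varepsilon(\Theta u+L)\qquad(j\ge2).\tag{15}$$

Fix $j\ge2$ and drop it from the notation. Write

$$Z_i\triangleq\hat W_i-\mathbf 1\alpha_i=U_i-N_i,$$

where $U_i$ is $\hat W_i$ with its columns in $A$ set to zero, and $0\le N_i\le\mathbf 1\alpha_i$. Completion did not change transitions into $C$, so $\operatorname{Tr}\prod_iU_i=T(C)$. By (5) and telescoping,

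$$\hat T-1-T(C)=-\sum_{i=1}^n\operatorname{Tr}(U_1\cdots U_{i-1}N_iZ_{i+1}\cdots Z_n).\tag{16}$$

Fix $i$. Apply the $n-1$ matrices $Z_{i+1},\dots,Z_n,U_1,\dots,U_{i-1}$ in order to the point mass at $y\in A_i$. Let $\sigma_{y,t}$ be the signed measure after $t$ of them, and put

$$d_t=\sum_y\alpha_i(y)\|\sigma_{y,t}\|_1 .$$

Since $0\le N_i\le\mathbf 1\alpha_i$, the $i$th term of (16) has modulus at most $d_{n-1}$. The rows of $Z_{i+1}$ and $U_{i+1}$ at $y$ have norms $2P(y,C)$ and $P(y,C)$, respectively, so $d_1\le2u$.

After the first step, each factor $Z_l$ acts on a measure of total mass zero, and so acts as $\hat W_l$. Each $U_l$ has row sums at most $\vartheta$. By (M1),

$$d_{t+1}\le\vartheta d_t .\tag{17}$$

For $t<\ell$, we need a sharper estimate. On measures of total mass zero, $\hat W_l$ acts as $\hat W_l-\mathbf 1\mu|_{G_l}$. Since $\mu(G_l)=1+\gamma_l$, the row of this matrix at $x$ has norm $\gamma_l+2\hat W_l(x,G^{\mathrm c})$. The same quantity bounds the row norm of $U_l$.

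Moreover, $\sum_y\alpha_i(y)|\sigma_{y,t}|$ is dominated by the sum of two laws of the completed chain: after $t$ steps from $\alpha_i$, and after $t-1$ steps from $\alpha_{i+1}$. The completed and original chains agree as long as the original stays in $G$. Thus (11) gives

$$d_{t+1}\le\gamma_{i+t+1}d_t+16L/s\qquad(1\le t<\ell).$$

By (14), $d_\ell\le\varepsilon\Theta u+16nL/s$. Applying (17) to the remaining $3m-1$ factors yields $d_{n-1}\le\varepsilon(\Theta u+L)$. Summing in (16) proves (15).

### Step 6: The remaining core

Let $\boldsymbol c=(c_1,\dots,c_n)$. By (10), $\|\boldsymbol c-\boldsymbol\theta\|_1\le2knL/s$, which is negligible. The upper bound on the slopes gives

$$\Psi(\boldsymbol c)\le\Psi(\boldsymbol\theta)+\varepsilon L .\tag{18}$$

We bound $T^1$ in two ways. First, (12) and the hypothesis on $\Psi$ give

$$T^1\le1+\Psi(\boldsymbol c)-\omega L\,\mathbb 1\{j^*=1\}.\tag{19}$$

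Second, choose $i$ and $j\ge2$ attaining $u$. Let $\rho$ be the restriction of $\alpha_{i-1}^jP$ to $C_i$. It has mass $u$ and is dominated by $\mu$.

In the original loop restricted to $A^1\cup C$, multiply the column and the envelope at each $y\in C_i$ by $1-\kappa\rho(y)/\mu(y)$. The envelope mass in layer $i$ drops by $\kappa u$. All envelope masses remain above $1$, so the matrices can be increased to channels within these envelopes. By the lower bound on the slopes, the modified trace is at most

$$1+\Psi(\boldsymbol c)-\kappa u\Theta/n .$$

Closed paths in $A^1\cup C$ through $y$ have total weight at most $\mu(y)\,\mathbb P_y(X_1,\dots,X_{n-1}\in A^1\cup C)$. The modification therefore removed weight at most

$$\kappa\,\mathbb P_{\alpha_{i-1}^j}\big(X_1\in C,\ X_2,\dots,X_n\in A^1\cup C\big).$$

On this event, either the chain leaves $G^j$ by time $\ell$, or $X_1\in C$ and $X_2,\dots,X_\ell\in G^j\cap C$. By (11) and (14), its probability is at most $4L/s+\varepsilon\Theta u$. Since $\kappa/s=1/n$, we obtain

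$$T^1\le1+\Psi(\boldsymbol c)-(n^{-5}-\varepsilon)\Theta u+4L/n .\tag{20}$$

Average (19) and (20), and substitute the result into (13) together with (12), (15) and (18). Whichever core is $j^*$, we get

$$T\le k+\Psi(\boldsymbol\theta)-\Big(\frac\omega2-O(1/n)\Big)L-\Big(\frac1{2n^5}-\varepsilon\Big)\Theta u .$$

For large $n$, both expressions in parentheses are positive. Hence $T\le k+\Psi(\boldsymbol\theta)$, and (2) completes the proof. ∎
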